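\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\parskip = 8pt

\title{\sc On the Optimality of One-Step Withdrawals in Progressive and Hybrid
Censoring with Competing Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A progressive Type-II life test with $n$ units and $m$ failures has
$\binom{n-1}{m-1}$ possible plans, and the best one is usually sought numerically.
Balakrishnan, Burkschat, Cramer and Hofmann (\textit{Computational Statistics and Data
Analysis}, 53, 366-380, 2008) conjectured that the Fisher information is always maximized by a
one-step plan, which makes all its withdrawals at one failure. We prove this for all $n$ and
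$m$ when the information carried by a failure is a U-shaped function of its time. This covers
each parameter of the Weibull and lognormal distributions. We disprove the general conjecture
using two Weibull causes of different shapes. For Weibull competing risks with a common shape
and all parameters unknown, we show that every D-optimal Type-II plan is a one-step plan. For
the trace and integrated quantile variance criteria, every optimal plan withdraws at no more
than two consecutive failures, provided $m$ exceeds an explicit threshold of order
$(\log n)^2$. Finally, consider the same model under generalized progressive hybrid censoring
with $k$ guaranteed failures. The withdrawals from the $k$-th failure onwards can be replaced by
a single one, whose position and size are randomized between neighbouring integers. This keeps
the time bound and the expected number of failures, and does not decrease the information
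matrix, at a given parameter value.
\end{abstract}

\noindent {\sc Key Words and Phrases:} Competing risk; progressive hybrid censoring; optimal
censoring plan; Fisher information; Weibull distribution; total positivity.

\noindent {\sc AMS Subject Classifications:} 62N05, 62K05, 62N01.

\section{\sc Introduction}

A unit on a life test is often exposed to several causes of failure, and the test is usually
censored to save units or time. Under progressive Type-II censoring $n$ units start together,
$R_i$ randomly chosen survivors are withdrawn at the $i$-th failure, and the $m$-th failure ends
the test, see Balakrishnan and Cramer \cite{BC}. Kundu and Joarder \cite{KJ} added a deadline
$T$. Cho et al. \cite{cho} allowed the test to pass the deadline until $k$ failures have been
seen. Koley and Kundu \cite{KK} analyzed this generalized progressive hybrid scheme for two
exponential causes. They compared three simple withdrawal plans by simulation, and named Weibull
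causes as the next problem. The question we address is whether anything is lost by considering
only plans that withdraw at a single failure.

The choice of a plan has a long history. Ng et al. \cite{ng} and Kundu \cite{kundu} computed
optimal plans for the Weibull distribution, and Pareek et al. \cite{pareek} did so for Weibull
competing risks with a common shape. Under suitable monotonicity conditions it is best to
withdraw everything at the first or at the last failure, see Burkschat \cite{burk}. These
conditions do not cover the information on the Weibull shape. From numerical evidence,
Balakrishnan et al. \cite{BBCH} conjectured that the Fisher information is always maximized by a
one-step plan, possibly at an intermediate failure. Optimal one-step plans were studied further
by Cramer and Ensenbach \cite{CE} and Park and Ng \cite{PN}, and Dahmen et al. \cite{dahmen}
computed A- and D-optimal plans. As far as we know, the conjecture has not been proved even for
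the Weibull shape. Recent work relies on neighbourhood search \cite{BPD}, stochastic search
\cite{BB} and genetic algorithms \cite{RB}. For the generalized hybrid scheme see Das et al.
\cite{das}.

In this paper we prove the conjecture for a class of models that includes the one-parameter
Weibull and lognormal models, and we show that it is false in general. We then treat Weibull
competing risks with a common shape and all parameters unknown. The usual criteria are now
nonlinear in the information matrix, and the integer constraints matter. We reduce the exact
D-optimal Type-II problem to $m$ candidates. Under an explicit condition on $n$ and $m$, we
reduce the exact problem for variance criteria to $(m-1)(n-m)+1$ candidates. We also give a
complete class theorem for the generalized hybrid scheme.

Two of our tools are borrowed. One is the representation of progressively censored order
statistics as mixtures of ordinary ones, due to Thomas and Wilson \cite{TW} and Guilbaud
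\cite{guil}. The other is the device of matching all entries of an information matrix but one,
used in regression design by Yang \cite{yang} and Dette and Melas \cite{DM}. The exact results
for nonlinear criteria rest on a different argument, which measures the effect of moving one
withdrawn unit by means of Laplace transforms.

Section 2 describes the model and the criteria. Section 3 contains the results for progressive
Type-II censoring, Section 4 treats the hybrid scheme, and Section 5 gives the counterexample.
Section 6 lists what remains open. The proofs are collected in the Appendix.

\section{\sc Notations, Model Description and Criteria}
\subsection{\sc Notations}
\begin{eqnarray*}
R: & & \hbox{a plan $(R_1,\ldots,R_m)$ of non-negative integers with sum $n-m$.}\\
O_j: & & \hbox{the one-step plan with $R_j=n-m$.}\\
\gamma_i: & & \hbox{$\sum_{l=i}^m(R_l+1)$, the number at risk before the $i$-th failure.}\\
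Z_{i:m:n}: & & \hbox{the $i$-th failure time under the plan $R$.}\\
Z_{l:n}: & & \hbox{the $l$-th failure time in a complete sample.}\\
h_\delta: & & \hbox{hazard rate of cause $\delta$, for $\delta=1,\ldots,K$, where $K\ge1$.}\\
h,\ \Lambda: & & \hbox{the total hazard rate $\sum_\delta h_\delta$, and its integral.}\\
Y_i: & & \Lambda(Z_{i:m:n}).\\
H_m,\ C_0: & & \hbox{$1+1/2+\cdots+1/m$, and Euler's constant.}
\end{eqnarray*}
A plan is \emph{adjacent} if its non-zero entries lie within two consecutive positions. There
are $(m-1)(n-m)+1$ adjacent plans, including the one-step plans. A function is \emph{U-shaped}
if it is first non-increasing and then non-decreasing, where either part may be absent.

\subsection{\sc Model description, criteria}

The units are independent. The hazard rates are positive and continuous on $(0,\infty)$, they
depend smoothly on a parameter, and $\Lambda(\infty)=\infty$. It is well known \cite{BC} that
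\begin{equation}\label{spacing}
Y_i=V_1/\gamma_1+\cdots+V_i/\gamma_i,
\end{equation}
with independent standard exponential $V_l$. For $1\le k\le m$ and $0<T\le\infty$, the
generalized progressive hybrid test ends at $\max\{Z_{k:m:n},\min\{T,Z_{m:m:n}\}\}$. Let $J$ be
the number of failures observed. The case $T=\infty$ is progressive Type-II censoring.

The score is a martingale which jumps by $\nabla\log h_\delta(t)$ when cause $\delta$ produces a
failure at time $t$. The Fisher information is therefore (cf. Efron and Johnstone \cite{EJ},
Zheng and Park \cite{ZP})
\begin{equation}\label{info}
I(R)=\sum_{i\le k}E\,g(Z_{i:m:n})+\sum_{i>k}E[g(Z_{i:m:n});Z_{i:m:n}\le T],
\end{equation}
where
\[
g=\sum_{\delta}\frac{h_\delta}{h}\,(\nabla\log h_\delta)(\nabla\log h_\delta)^{\top}.
\]
We assume that the information of a complete sample is finite.

By the \emph{Weibull model} we mean that $h_\delta=p_\delta h$ and
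$\log\Lambda(t)=(\log t-\mu)/\sigma$. Thus the $K$ causes are Weibull with arbitrary scales and
common shape $1/\sigma$. For the parameter $(\mu,\sigma,p_1,\ldots,p_{K-1})$, the matrix $I(R)$
is block diagonal with blocks
\begin{equation}\label{weib}
\frac1{\sigma^2}\,E\sum_{i\le J}
\begin{pmatrix}1&1+\log Y_i\\ 1+\log Y_i&(1+\log Y_i)^2\end{pmatrix}
\qquad\hbox{and}\qquad E(J)\,I_0 .
\end{equation}
Here $I_0$ is the information of one multinomial trial. When $T=\infty$ the plan enters only
through
\[
a=\frac1m\sum_{i=1}^mE\log Y_i,\qquad v=\frac1m\sum_{i=1}^mE(\log Y_i-a)^2 .
\]
The determinant of $I(R)$ is proportional to $v$. So a plan is D-optimal if and only if it
maximizes $v$. Such a plan also minimizes the asymptotic variance of the estimated shape.

A \emph{variance criterion} is $\tr\{AI(R)^{-1}\}$ for a fixed non-negative definite matrix $A$
with $A_{11}>0$. Inverting (\ref{weib}) shows that minimizing it is the same as minimizing
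\begin{equation}\label{crit}
\frac{(a-a_0)^2+c}{v},\qquad a_0=\frac{A_{12}}{A_{11}}-1,\qquad
c=\frac{A_{11}A_{22}-A_{12}^2}{A_{11}^2}.
\end{equation}
The trace of $I(R)^{-1}$ has $c=1$. The asymptotic variance of the estimated logarithm of the
$u$-th lifetime quantile, integrated over $0<u<1$, has $c=\pi^2/6$.

\section{\sc Main Results: Optimal Progressive Type-II Plans}

Throughout this section $T=\infty$ and $1\le m<n$.

\begin{theorem}\label{th1}
Let $\varphi\ge0$ be U-shaped, with $d_l=E\varphi(Z_{l:n})$ finite for all $l$. Let $j_0$ be the
smallest minimizer of
\[
\bar d_j=\frac{d_{j+1}+\cdots+d_n}{n-j},\qquad 1\le j\le n-1 .
\]
Then $O_{\min\{m,j_0\}}$ maximizes $\sum_{i=1}^mE\varphi(Z_{i:m:n})$ over all plans. In
particular, in a one-parameter model with U-shaped $g$, a one-step plan maximizes the Fisher
information for every $n$ and $m$.
\end{theorem}

\noindent{\bf Comment:} The index $j_0$ does not depend on $m$. For one cause and one parameter
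$\theta$, the function $g$ is U-shaped whenever $\partial_\theta\log h(t)$ is monotone in $t$.
This holds for either Weibull parameter, because the derivative is affine in $\log t$. By
(\ref{weib}), the theorem also covers $\tr\{AI(R)\}$ in the Weibull model for every non-negative
definite $A$.

The condition holds for either lognormal parameter as well. Put $y=(\log t-\mu)/\sigma$, and let
$e(y)$ be the mean residual life of the standard normal law, which is positive and decreasing.
Then $-\sigma\partial_\mu\log h=e(y)$ and $-\sigma\partial_\sigma\log h=1+ye(y)$. Clearly
$ye(y)$ increases for $y\le0$. For $y>0$ it is the mean of the density proportional to
$\exp\{-x-x^2/(2y^2)\}$ on $x>0$, so it increases there too.

\begin{theorem}\label{th2}
In the Weibull model, for every $n$, $m$ and $K$, every D-optimal plan is a one-step plan.
\end{theorem}

\begin{theorem}\label{th3}
In the Weibull model consider a variance criterion with $c>0$, and put $v^*=\max_jv(O_j)$. If
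\begin{equation}\label{cond}
v^*\le c\,(3m/4-1),
\end{equation}
then every optimal plan is adjacent. A sufficient condition for (\ref{cond}) is
\begin{equation}\label{cond2}
\{\log(2nH_m)\}^2\le c\,(3m-4)-2\pi^2/3 .
\end{equation}
\end{theorem}

\noindent{\bf Comment:} Theorems \ref{th2} and \ref{th3} concern the exact integer optimum, with
no rounding or randomization. For the integrated quantile criterion, (\ref{cond2}) holds for
$m=10$, $n\le 65$ and for $m=20$, $n\le1400$. With $n=100$ and $m=20$ there are more than
$10^{20}$ plans, and only $1521$ need to be examined. Some condition is necessary in Theorem
\ref{th3}. Indeed, if $c=0$, which is the case of a single quantile, any given plan $R$ minimizes
(\ref{crit}) for $a_0=a(R)$.

\section{\sc Generalized Progressive Hybrid Censoring}

A generalized hybrid test is over by the time $\max\{Z_{k:m:n},T\}$. This bound depends on the
plan only through $R_1,\ldots,R_{k-1}$. We keep the bound fixed and optimize the rest of the
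plan. A randomized plan is drawn before the test starts, and its information is the average of
the matrices (\ref{info}).

\begin{theorem}\label{th4}
In the Weibull model fix $n$, $k$, $T$, a plan $R$ and a parameter value. There is a randomized
plan $R^*$, with the same $n$, $k$, $T$ and $R_1,\ldots,R_{k-1}$, having the following
properties.
\begin{itemize}
\item[(i)] From the $k$-th failure onwards, $R^*$ schedules at most one withdrawal. Its position
takes at most two consecutive values. Given the position, its size, and hence $m$, takes at most
two consecutive values.
\item[(ii)] $R^*$ and $R$ have the same expected number of failures from each cause.
\item[(iii)] $I(R^*)-I(R)$ is non-negative definite.
\end{itemize}
If $T=\infty$, then $m$ can be left unchanged and one $R^*$ serves for all parameter values.
\end{theorem}

\noindent{\bf Comment:} The theorem applies at once to all criteria that are monotone in the
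information matrix, with any cost or constraint on the expected number of failures. Taking $k=1$
and $T=\infty$, every progressive Type-II plan with $m\ge2$ is dominated by a random choice
between $O_j$ and $O_{j+1}$ for some $j$. The bound on the duration is preserved, but the
expected duration need not be.

\section{\sc Causes with Different Shapes}

\begin{theorem}\label{th5}
Let $h_1(t)=1$ and $h_2(t)=\beta t^{\beta-1}$, where $\beta\in(0,1)$ is the only unknown
parameter, and let $T=\infty$. Put $u_0=1-\exp\{-\Lambda(e^{-1/\beta})\}$ and
$m=\lfloor nu_0\rfloor$. Then
\[
\limsup_{n\to\infty}\ \frac{\max_jI(O_j)}{\max_RI(R)}<1 .
\]
The same is true if the causes of failure are not recorded.
\end{theorem}

Thus the one-step conjecture fails without an assumption on the model, and the loss is a fixed
fraction of the information.

\section{\sc Conclusion}

For Weibull causes with a common shape, one withdrawal is exactly D-optimal under progressive
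Type-II censoring. Two consecutive withdrawals suffice for variance criteria under
(\ref{cond}). Under the generalized hybrid scheme, one randomized withdrawal suffices from the
$k$-th failure onwards. With different shapes one-step plans can be strictly worse than others.

We have not treated criteria that charge for the expected duration, or hybrid plans with both $m$
and a finite $T$ prescribed. We also do not know whether (\ref{cond}) can be dropped for the trace
and integrated quantile criteria.

\section*{Appendix: Proofs of the Theorems}

\subsection*{\sc A.1 Theorems \ref{th1}, \ref{th4} and \ref{th5}}

Fix $k$ and $R_1,\ldots,R_{k-1}$, and put $N=n-\sum_{i<k}R_i$. Let $Y^0_1<\cdots<Y^0_N$ be the
variables (\ref{spacing}) for the plan that makes no further withdrawals. When $k=1$ we have
$Y_l^0=\Lambda(Z_{l:n})$.

\begin{lemma}\label{rank}
For each plan beginning with $R_1,\ldots,R_{k-1}$ there are numbers
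$1=w_1=\cdots=w_k\ge w_{k+1}\ge\cdots\ge w_N\ge0$, with sum $m$, such that
\[
\sum_{i=k+1}^mE\psi(Y_i)=\sum_{l=k+1}^Nw_l\,E\psi(Y_l^0)
\]
for all integrable $\psi$. If the only further withdrawal is at failure $j\ge k$, then $w_l=1$
for $l\le j$ and $w_l=(m-j)/(N-j)$ for $l>j$.
\end{lemma}

\begin{proof}
Let the units withdrawn at or after the $k$-th failure keep running unobserved. Failures then
occur at $Y_1^0,\ldots,Y_N^0$. Each strikes a unit chosen uniformly from those running,
independently of all the times. Hence the set of ranks observed is independent of the times. The
identity follows, with $w_l$ the probability that rank $l$ is observed.

For $l\ge k$, let $N_l$ be the number of units under observation just before $Y_l^0$. Then
$w_l=EN_l/(N-l+1)$, and $EN_{l+1}\le EN_l-w_l=(N-l)w_l$. Thus $w_{l+1}\le w_l$, with equality if
no withdrawal can occur at $Y_l^0$. This also gives the last assertion.
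\end{proof}

We use two classical facts. First, if $\phi_l$ is the density of the $l$-th partial sum of
independent exponential variables with arbitrary rates, then the kernel $\phi_l(y)$ is totally
positive in $(l,y)$, see Karlin and Proschan \cite{KP}. This applies to the densities of the
$Y_l^0$. Second, integration against a totally positive kernel does not increase the number of
sign changes, and if it preserves that number it preserves the order of the signs, see Karlin
\cite[Chapter 5]{karlin}.

\noindent{\sc Proof of Theorem \ref{th1}:}
Take $k=1$. By Lemma \ref{rank} the objective is $\sum_lw_ld_l$. For any constant $\lambda$, the
signs of $\varphi-\lambda$ form a subsequence of $(+,-,+)$. So the signs of $d_l-\lambda$ cannot
contain $(-,+,-)$, and the sequence $d_l$ is U-shaped.

Put $\hat d_l=d_l$ for $l\le j_0$ and $\hat d_l=\bar d_{j_0}$ for $l>j_0$. We claim that
$\hat d_2\ge\cdots\ge\hat d_n$. This is clear if $j_0=1$. If $j_0\ge2$, the definition of $j_0$
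gives $d_{j_0}>\bar d_{j_0}\ge d_{j_0+1}$. The U-shape then forces $d_1\ge\cdots\ge d_{j_0}$,
which proves the claim.

The sums $\sum_{i\ge l}(d_i-\bar d_{j_0})$ are non-negative for $l>j_0$ and vanish for
$l=j_0+1$. Summation by parts gives
\[
\sum_{l>j_0}w_l(d_l-\bar d_{j_0})
=\sum_{l>j_0+1}(w_l-w_{l-1})\sum_{i\ge l}(d_i-\bar d_{j_0})\le0 .
\]
Since $w_1=1$, $0\le w_l\le1$ and $\sum w_l=m$, we conclude that
\[
\sum_lw_ld_l\le\sum_lw_l\hat d_l\le\hat d_1+\cdots+\hat d_m .
\]
By Lemma \ref{rank}, $O_{\min\{m,j_0\}}$ attains the right side. \qed

\noindent{\sc Proof of Theorem \ref{th4}:}
We may assume $k<m<N$, since otherwise $R^*=R$ will do. All sums below are over $k<l\le N$. Put
$\tau=\Lambda(T)$ and
\[
e_l=P(Y_l^0\le\tau),\quad x_l=E(\log Y_l^0\mid Y_l^0\le\tau),\quad
y_l=E\{(\log Y_l^0)^2\mid Y_l^0\le\tau\}.
\]
By Lemma \ref{rank}, the plan enters (\ref{weib}) only through $\sum w_le_l$, $\sum w_le_lx_l$
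and $\sum w_le_ly_l$. The last sum appears only in one diagonal entry. For (ii) and (iii) it is
thus enough to preserve the first two sums without decreasing the third.

The ratio $\phi_{l+1}/\phi_l$ is positive and non-decreasing, and it tends to $0$ at the origin.
Hence $x_l$ is strictly increasing. For three increasing indices, the determinant with rows
$e_l(1,x_l,y_l)$ is the integral over $0<z_1<z_2<z_3<\tau$ of a minor of $\phi_l(z)$ times the
Vandermonde determinant of $\log z_1,\log z_2,\log z_3$. It is therefore non-negative. So the
points $(x_l,y_l)$ lie on the graph of a convex function.

For $t\in[k,N]$ and $q\in[0,1]$ define
\[
w_l^*=q+(1-q)\min\{1,(t-l+1)_+\}.
\]
This vector has the form $(1,\ldots,1,q',q,\ldots,q)$ with $q\le q'\le1$. It is the average
weight vector of a plan as in (i). Namely, round $t$ at random to a neighbouring integer $j$ with
mean $t$, and at failure $j$ retain $q(N-j)$ units, rounded in the same way.

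Put $\epsilon_l=(w_l^*-w_l)e_l$. There is a $t_0<N$ such that $\sum\epsilon_l=0$ when $t=t_0$
and $q=0$. For $t\in[k,t_0]$, the equation $\sum\epsilon_l=0$ determines $q\in[0,1]$ as a
continuous function of $t$. At $t=k$ the vector $w^*$ is constant, so the negative $\epsilon_l$
precede the positive ones and $\sum\epsilon_lx_l\ge0$. At $t=t_0$ the order is reversed, and
$\sum\epsilon_lx_l\le0$. Choose $t$ with $\sum\epsilon_lx_l=0$.

Because $w_l$ is non-increasing and at most $1$, the indices with $\epsilon_l<0$ form an
interval. If it is empty, all $\epsilon_l$ vanish. Otherwise convexity provides an affine
function $L$ such that $y_l-L(x_l)$ is non-positive on that interval and non-negative outside it.
Then
\[
\sum\epsilon_ly_l=\sum\epsilon_l\{y_l-L(x_l)\}\ge0,
\]
as required.

If $T=\infty$, then $e_l=1$, $t_0=m$, and nothing above depends on the parameter. For
$j\le t\le j+1\le m$, the vector $w^*$ has $q'$ in position $j+1$ and its sum is $m-k$. The
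vectors of this form make up a segment. Its ends, $q'=q$ and $q'=1$, correspond to a single
withdrawal at $j$ and at $j+1$, with the same $m$. \qed

\noindent{\sc Proof of Theorem \ref{th5}:}
Here $g(t)=(h_2/h)(1/\beta+\log t)^2$, with $h_2/h$ squared if the causes are not recorded. In
both cases $g$ is continuous, vanishes only at $e^{-1/\beta}$, and tends to $0$ at infinity. Let
$F_Z=1-e^{-\Lambda}$ and $\Gamma(u)=\int_0^ug(F_Z^{-1}(x))\,dx$. Then $\Gamma$ is continuous and
strictly increasing on $[0,1]$, and $\Gamma'(u_0)=\Gamma'(1)=0$.

Let $L$ be a supporting line at $u_0$ of the least concave majorant of $\Gamma$. Since
$L(u_0)<\Gamma(1)\le L(1)$, its slope is positive. Hence $L(u_0)>\Gamma(u_0)$ and
$L(1)>\Gamma(1)$. There are therefore $0\le u_1<u_0<u_2<1$ and $q\in(0,1)$ with
\[
u_0=(1-q)u_1+qu_2,\qquad L(u_0)=(1-q)\Gamma(u_1)+q\Gamma(u_2).
\]

Put $d_l=Eg(Z_{l:n})$. Adding the densities of the order statistics gives
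$n^{-1}\sum_{l\le j}d_l=E\Gamma(U_j)$, where $U_j$ is Beta$(j,n-j)$ and $U_n=1$. This equals
$\Gamma(j/n)+o(1)$ uniformly in $j$. By Lemma \ref{rank},
\[
\limsup_n\ \max_j\frac{I(O_j)}n\le\max_{0\le u\le u_0}
\Big\{\frac{1-u_0}{1-u}\,\Gamma(u)+\frac{u_0-u}{1-u}\,\Gamma(1)\Big\}<L(u_0).
\]

Now retain $\lfloor q(n-j)\rfloor$ units at failure $j=\lfloor nu_1\rfloor+1$, and withdraw no
others before failure $m$. This is a plan for large $n$. By the law of large numbers, the rank of
its last observed failure, divided by $n$, tends to $u_2$ in probability. So $w_l=1$ for
$l\le j$, and $w_l\to q$ uniformly for $j<l\le n(u_2-\varepsilon)$, for each $\varepsilon>0$. For
this plan,
\[
\liminf_n I(R)/n\ge\Gamma(u_1)+q\{\Gamma(u_2)-\Gamma(u_1)\}=L(u_0).
\]
The theorem follows. \qed

\subsection*{\sc A.2 Theorems \ref{th2} and \ref{th3}}

For a positive function $f$ on $[0,\infty)$ write
\[
\Delta(f)=\int_0^\infty f(s)\,ds,\qquad
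\ell(f)=\frac1{\Delta(f)}\int_0^\infty f(s)\log s\,ds .
\]
If $f/\tilde f$ is non-decreasing, then $\ell(f)\ge\ell(\tilde f)$. We repeatedly use the fact
that two non-decreasing functions of one random variable have non-negative covariance.

\begin{lemma}\label{lc}
Let $f$ be positive, continuous and log-convex on $[0,\infty)$, with $f(s)=O(s^{-3})$. Put
$\Delta=\Delta(f)$. Let $S$ have density $f/\Delta$ and distribution function $F$, and let
$V=-\log\{1-F(S)\}$, which is standard exponential.
\begin{itemize}
\item[(a)] $1-F(s)\ge f(s)/f(0)$. Also $\Cov(\log S,\psi(V))\ge\Cov(\log V,\psi(V))$ for every
non-decreasing $\psi$ for which these covariances exist.
\item[(b)] For $b>0$,
\[
\ell\big((b+s)f\big)-\ell(f)\ge\frac{\Delta}{bf(0)+\Delta},\qquad
\ell(f)-\ell\Big(\frac f{b+s}\Big)\ge\frac{\Delta}{bf(0)+2\Delta}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The reciprocal of the hazard rate of $S$ is $\int_0^\infty f(s+t)/f(s)\,dt$, which is
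non-decreasing in $s$. So the hazard rate is non-increasing, and it starts from $z=f(0)/\Delta$.
This gives the first part of (a). It also shows that $S/V$ is a non-decreasing function of $V$,
with $S/V\ge1/z$. Writing $\log S=\log V+\log(S/V)$ gives the second part.

Under the density $xe^{-x}$, the function $\log x+C_0$ has mean $1$. Applying the covariance
inequality under this density, we obtain
\[
\Cov(\log S,S)\ge\Cov(\log V,S)=E\{V(\log V+C_0)(S/V)\}\ge ES .
\]
Therefore
\begin{equation}\label{tilt}
\ell\big((b+s)f\big)-\ell(f)=\frac{\Cov(\log S,S)}{b+ES}\ge\frac{ES}{b+ES}.
\end{equation}
Since $ES\ge1/z$, the first inequality in (b) follows. Applying (\ref{tilt}) to the log-convex
function $f/(b+s)$ gives
\[
\ell(f)-\ell\Big(\frac f{b+s}\Big)\ge E\frac S{b+S}\ge E\frac V{bz+V}\ge\frac1{bz+2}.
\]
The last step is Jensen's inequality under the density $xe^{-x}$.
\end{proof}

Next we express $a$ and $v$ through Laplace transforms. Put
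\[
L_i(s)=Ee^{-sY_i}=\prod_{l\le i}\frac{\gamma_l}{\gamma_l+s},\qquad M_i(s)=\sum_{l=i}^mL_l(s).
\]
Let $Y$ be one of $Y_1,\ldots,Y_m$ chosen uniformly at random, and let $X=\log(V/Y)$ with an
independent standard exponential $V$. Then $P(X>\log s)=M_1(s)/m$. The moments $\xi=EX$ and
$\zeta=EX^2$ satisfy
\begin{equation}\label{moments}
\xi=-C_0-a,\qquad \zeta-\xi^2=v+\pi^2/6 .
\end{equation}
Integration by parts shows that if $M_1(s)$ changes by $\pm sf(s)$, then
\begin{equation}\label{change}
\xi\ \hbox{changes by}\ \pm\Delta(f)/m,\qquad
\zeta\ \hbox{changes by}\ \pm2\ell(f)\Delta(f)/m .
\end{equation}
If there is no withdrawal after failure $j$, the remaining units form a complete exponential
sample. In that case
\begin{equation}\label{tail}
M_j(s)=L_j(s)\Big(1+\frac{r-1}{1+s}\Big)=L_j(s)\,\frac{r+s}{1+s},\qquad r=m-j+1 .
\end{equation}

Suppose that $R$ is not adjacent. Let $i-1$ and $j$ be its first and last withdrawal positions,
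so that $2\le i<j\le m$. Moving one withdrawn unit from position $i-1$ to $i$ raises $\gamma_i$
by one. Moving one from $j$ to $j-1$ lowers $\gamma_j$ by one. No other $\gamma_l$ is affected.
Applied separately to $R$, these moves change $M_1(s)$ by $+sf_i(s)$ and $-sf_j(s)$, where
\[
f_i(s)=\frac{M_i(s)}{\gamma_i(\gamma_i+1+s)},\qquad
f_j(s)=\frac{M_j(s)}{\gamma_j(\gamma_j-1+s)}.
\]
Sums and products of log-convex functions are log-convex, so Lemma \ref{lc} applies to both.

\begin{lemma}\label{gap}
With $G=\ell(f_i)-\ell(f_j)$, we have $G>0$ and $\Delta(f_i)+\Delta(f_j)<8G/3$.
\end{lemma}

\begin{proof}
Consider
\begin{equation}\label{deriv}
D(s)=\Big(\log\frac{f_i}{f_j}\Big)'=\frac1{\gamma_j-1+s}-\frac1{\gamma_i+1+s}
+\sum_{l=i}^{j-1}\Big(\log\frac{M_l}{M_{l+1}}\Big)'.
\end{equation}
If $b>0$ and $D(s)\ge1/(b+s)$ for all $s$, then $f_i/\{(b+s)f_j\}$ is non-decreasing. Lemma
\ref{lc}(b) then gives $G>0$ and
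\begin{equation}\label{two}
\frac{\Delta(f_j)}G\le bf_j(0)+\Delta(f_j),\qquad
\frac{\Delta(f_i)}G\le bf_i(0)+2\Delta(f_i).
\end{equation}

\emph{Step 1: a bound for each summand.} Fix $l<m$, and put $P_q=L_{l+q}/L_l$ and
$P=\sum_{q=1}^{m-l}P_q$, so that $M_l/M_{l+1}=(1+P)/P$. Since the $\gamma$'s decrease,
$-P'\ge\sum_qqP_q/(\gamma_{l+1}+s)$. Since $P_q\le P_1\le1$,
\[
P(1+P)=\sum_qP_q\Big(1+P_q+2\sum_{t<q}P_t\Big)\le(1+P_1)\sum_qqP_q .
\]
Hence
\begin{equation}\label{each}
\Big(\log\frac{M_l}{M_{l+1}}\Big)'=\frac{-P'}{P(1+P)}\ge\frac1{2\gamma_{l+1}+s}.
\end{equation}

\emph{Step 2: the last summand.} Write $\gamma=\gamma_j$ and $r=m-j+1$. Then $\gamma\ge r+1$,
because $R_j>0$. By (\ref{tail}),
\[
\frac{M_{j-1}}{M_j}=\frac{s^2+(2\gamma+1)s+\gamma(r+1)}{\gamma(r+s)}.
\]
At $s=-r$ the numerator equals $(\gamma-r)(1-r)\le0$. It therefore factors as $(s+s_1)(s+s_2)$,
with $0<s_1\le r\le s_2$ and $s_1+s_2=2\gamma+1$. Convexity of $x\mapsto1/(x+s)$ gives
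\[
\Big(\log\frac{M_{j-1}}{M_j}\Big)'=\frac1{s_1+s}+\frac1{s_2+s}-\frac1{r+s}
\ge\frac1{2\gamma+1-r+s}.
\]
Now $\gamma_i\ge\gamma+1$ and $\gamma-1\le\gamma+2\le2\gamma+1-r$. Using convexity again,
\[
D(s)\ge\frac1{\gamma-1+s}+\frac1{2\gamma+1-r+s}-\frac1{\gamma+2+s}\ge\frac1{b_0+s},
\qquad b_0=2\gamma-2-r>0 .
\]

\emph{Step 3: the bound for $f_j$.} As $b_0r\le(\gamma-1)^2$, we have
$b_0f_j(0)\le1-1/\gamma$. By (\ref{tail}), $L_j\le\gamma/(\gamma+s)$ and $r\le\gamma-1$,
\[
\Delta(f_j)\le\int_0^\infty\frac{ds}{(1+s)(\gamma+s)}=\frac{\log\gamma}{\gamma-1}
\le\gamma^{-1/2}.
\]
Thus (\ref{two}) gives $\Delta(f_j)/G\le1-\gamma^{-1}+\gamma^{-1/2}\le5/4$.

\emph{Step 4: the bound for $f_i$.} Write $\nu=\gamma_i\ge3$ and $r'=m-i+1\le\nu-1$. If
$i=j-1$, take $b=b_0$. Then $br'=(2\gamma-2-r)(r+1)\le\gamma^2\le(\nu-1)^2$. If $i\le j-2$, the
sum in (\ref{deriv}) has at least two terms, and (\ref{each}) gives $D(s)\ge1/(\nu-1+s)$. We may
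then take $b=\nu-1$, and again $br'\le(\nu-1)^2$. Moreover,
\[
\Delta(f_i)\le\frac1\nu\sum_{q=1}^{r'}\int_0^\infty\Big(\frac\nu{\nu+s}\Big)^q\frac{ds}{\nu+s}
\le\frac{H_{\nu-1}}\nu .
\]
By (\ref{two}),
\[
\frac{\Delta(f_i)}G\le\frac{(\nu-1)^2}{\nu(\nu+1)}+\frac{2H_{\nu-1}}\nu
=1+\frac1\nu\Big(2H_{\nu-1}-3+\frac4{\nu+1}\Big)\le\frac75 .
\]
For the last inequality, the bracket equals $1$, $22/15$ and $11/6$ at $\nu=3,4,5$, and its
later increments are at most $2/5$. Finally, $5/4+7/5<8/3$.
\end{proof}

\begin{lemma}\label{adj}
If $0\le\kappa\le3m/4-1$ and $a_0$ is real, every plan that maximizes $v-\kappa(a-a_0)^2$ is
adjacent.
\end{lemma}

\begin{proof}
Suppose that a maximizer $R$ is not adjacent. By (\ref{moments}), there is a number $t$,
depending on $R$, such that increments $\eta_1$ in $\xi$ and $\eta_2$ in $\zeta$ change the
objective by exactly $\eta_2-2t\eta_1-(1+\kappa)\eta_1^2$. Neither of the two moves increases the
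objective. So (\ref{change}) gives
\[
2\{\ell(f_i)-t\}\le\frac{1+\kappa}m\,\Delta(f_i),\qquad
2\{t-\ell(f_j)\}\le\frac{1+\kappa}m\,\Delta(f_j).
\]
Adding these, $2G\le\frac34\{\Delta(f_i)+\Delta(f_j)\}$. This contradicts Lemma \ref{gap}.
\end{proof}

\noindent{\sc Proof of Theorem \ref{th2}:}
The case $m=1$ is trivial. For $m\ge2$, Lemma \ref{adj} with $\kappa=0$ shows that a D-optimal
plan withdraws only at positions $j-1$ and $j$, for some $2\le j\le m$. Put
$r=m-j+1\le m-1$. Among such plans only $\gamma_j$ varies. It ranges over $[r,r+n-m]$, and the
two ends are $O_{j-1}$ and $O_j$. Let $\gamma_j$ take real values in this interval, and put
$x=1/\gamma_j$. It suffices to show that $v''(x)>0$ whenever $v'(x)=0$, for then $v$ has no
interior maximum.

By (\ref{tail}), the part of $P(X>\log s)$ that depends on $x$ is $B(s)/(1+xs)$, where
\[
B(s)=\frac{L_{j-1}(s)}m\cdot\frac{r+s}{1+s}.
\]
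Put $f(s)=B(s)/(1+xs)^2$ and $p(s)=xs/(1+xs)$. Let $\Delta$, $S$, $F$ and $V$ be as in Lemma
\ref{lc}, whose assumptions $f$ satisfies. The first two derivatives of $P(X>\log s)$ in $x$ are
$-sf(s)$ and $2sp(s)f(s)/x$. From (\ref{moments}) and (\ref{change}),
\[
v'=-2\Delta\{\ell(f)-\xi\},\qquad
v''=\frac4x\int_0^\infty(\log s-\xi)\,p(s)f(s)\,ds-2\Delta^2 .
\]
At a stationary point $\xi=\ell(f)$, and so
\begin{equation}\label{second}
v''=\frac{2\Delta}x\big\{2\Cov(\log S,p(S))-x\Delta\big\}.
\end{equation}

We claim that $B(s)\{1+F(s)\}\le1$. Let $\rho=B(s)/B(0)$, so that
$\rho\le(r+s)/\{r(1+s)\}\le1$. Lemma \ref{lc}(a) and $x\le1/r$ give
$1-F(s)\ge\rho r^2/(r+s)^2$. Since $B(0)=r/m$,
\[
mB(s)\{1+F(s)\}\le r\rho\Big\{2-\frac{\rho r^2}{(r+s)^2}\Big\}.
\]
The right side increases with $\rho\in[0,1]$. Inserting the upper bound for $\rho$, it is at most
\[
2+\frac{2(r-1)}{1+s}-\frac r{(1+s)^2}\le2+\frac{(r-1)^2}r=r+\frac1r\le m .
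\]
This proves the claim.

Consequently $p'=x\Delta F'/B\ge x\Delta F'(1+F)$, so that $2p-x\Delta(2F+F^2)$ is
non-decreasing. Note that $2F(S)+F(S)^2=3-4e^{-V}+e^{-2V}$ and that
$\Cov(\log V,e^{-tV})=-\log(1+t)/(1+t)$. Lemma \ref{lc}(a) now gives
\[
2\Cov(\log S,p(S))\ge x\Delta\,\Cov(\log V,\,3-4e^{-V}+e^{-2V})
=\frac{x\Delta}3\log\frac{64}3>x\Delta,
\]
because $64/3>e^3$. Hence (\ref{second}) is positive. \qed

\noindent{\sc Proof of Theorem \ref{th3}:}
Let $R$ minimize (\ref{crit}), and denote the minimum by $1/\kappa$. Every plan satisfies
$v-\kappa(a-a_0)^2\le\kappa c$, with equality at $R$. By Theorem \ref{th2} and (\ref{cond}),
\[
\kappa\le v(R)/c\le v^*/c\le3m/4-1 .
\]
Lemma \ref{adj} shows that $R$ is adjacent.

It remains to bound $v^*$. By (\ref{spacing}), each $Y_i$ has a log-concave density, and so a
non-decreasing hazard rate. It is thus an increasing concave function, vanishing at $0$, of a
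standard exponential $V$. Hence $\log Y_i$ is a $1$-Lipschitz function of $\log V$, and
$\Var(\log Y_i)\le\pi^2/6$. Also
\[
-\log n-C_0=E\log Y_1\le E\log Y_i\le\log EY_m\le\log H_m .
\]
The $m$ means therefore lie in an interval of length less than $\log(2nH_m)$. The law of total
variance gives $v\le\pi^2/6+\frac14\{\log(2nH_m)\}^2$ for every plan. So (\ref{cond2}) implies
(\ref{cond}). \qed

\begin{thebibliography}{99}

\bibitem{BBCH} Balakrishnan, N., Burkschat, M., Cramer, E. and Hofmann, G. (2008), ``Fisher
information based progressive censoring plans'', \textit{Computational Statistics and Data
Analysis}, 53, 366-380.

\bibitem{BC} Balakrishnan, N. and Cramer, E. (2014), \textit{The Art of Progressive Censoring},
Birkh\"auser, New York.

\bibitem{BB} Bhattacharya, R. and Balakrishnan, N. (2021), ``A MCMC-type simple probabilistic
approach for determining optimal progressive censoring schemes'', arXiv:2104.03792.

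\bibitem{BPD} Bhattacharya, R., Pradhan, B. and Dewanji, A. (2016), ``On optimum life-testing
plans under Type-II progressive censoring scheme using variable neighborhood search algorithm'',
\textit{TEST}, 25, 309-330.

\bibitem{burk} Burkschat, M. (2008), ``On optimality of extremal schemes in progressive Type II
censoring'', \textit{Journal of Statistical Planning and Inference}, 138, 1647-1659.

\bibitem{cho} Cho, Y., Sun, H. and Lee, K. (2015), ``Exact likelihood inference for an
exponential parameter under generalized progressive hybrid censoring scheme'',
\textit{Statistical Methodology}, 23, 18-34.

\bibitem{CE} Cramer, E. and Ensenbach, M. (2011), ``Asymptotically optimal progressive censoring
plans based on Fisher information'', \textit{Journal of Statistical Planning and Inference}, 141,
1968-1980.

\bibitem{dahmen} Dahmen, K., Burkschat, M. and Cramer, E. (2012), ``A- and D-optimal progressive
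Type-II censoring designs based on Fisher information'', \textit{Journal of Statistical
Computation and Simulation}, 82, 879-905.

\bibitem{das} Das, R., Sen, T. and Prajapati, D. (2026), ``Optimal design for generalized
progressive hybrid censored data via constrained, unconstrained, compound, and minimax
optimization'', arXiv:2607.14926.

\bibitem{DM} Dette, H. and Melas, V.B. (2011), ``A note on the de la Garza phenomenon for locally
optimal designs'', \textit{Annals of Statistics}, 39, 1266-1281.

\bibitem{EJ} Efron, B. and Johnstone, I.M. (1990), ``Fisher's information in terms of the hazard
rate'', \textit{Annals of Statistics}, 18, 38-62.

\bibitem{guil} Guilbaud, O. (2001), ``Exact non-parametric confidence intervals for quantiles
with progressive Type-II censoring'', \textit{Scandinavian Journal of Statistics}, 28, 699-713.

\bibitem{karlin} Karlin, S. (1968), \textit{Total Positivity}, Vol. I, Stanford University Press.

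\bibitem{KP} Karlin, S. and Proschan, F. (1960), ``P\'olya type distributions of convolutions'',
\textit{Annals of Mathematical Statistics}, 31, 721-736.

\bibitem{KK} Koley, A. and Kundu, D. (2017), ``On generalized progressive hybrid censoring in
presence of competing risks'', arXiv:1703.01044.

\bibitem{kundu} Kundu, D. (2008), ``Bayesian inference and life testing plan for the Weibull
distribution in presence of progressive censoring'', \textit{Technometrics}, 50, 144-154.

\bibitem{KJ} Kundu, D. and Joarder, A. (2006), ``Analysis of Type-II progressively hybrid
censored data'', \textit{Computational Statistics and Data Analysis}, 50, 2509-2528.

\bibitem{ng} Ng, H.K.T., Chan, P.S. and Balakrishnan, N. (2004), ``Optimal progressive censoring
plans for the Weibull distribution'', \textit{Technometrics}, 46, 470-481.

\bibitem{pareek} Pareek, B., Kundu, D. and Kumar, S. (2009), ``On progressively censored
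competing risks data for Weibull distributions'', \textit{Computational Statistics and Data
Analysis}, 53, 4083-4094.

\bibitem{PN} Park, S. and Ng, H.K.T. (2012), ``Missing information and an optimal one-step plan
in a Type II progressive censoring scheme'', \textit{Statistics and Probability Letters}, 82,
396-402.

\bibitem{RB} Roy, U. and Bhattacharya, R. (2025), ``Computation of optimal Type-II progressing
censoring scheme using genetic algorithm approach'', arXiv:2507.20001.

\bibitem{TW} Thomas, D.R. and Wilson, W.M. (1972), ``Linear order statistic estimation for the
two-parameter Weibull and extreme-value distributions from Type II progressively censored
samples'', \textit{Technometrics}, 14, 679-691.

\bibitem{yang} Yang, M. (2010), ``On the de la Garza phenomenon'', \textit{Annals of Statistics},
38, 2499-2524.

\bibitem{ZP} Zheng, G. and Park, S. (2004), ``On the Fisher information in multiply censored and
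progressively censored data'', \textit{Communications in Statistics - Theory and Methods}, 33,
1821-1835.

\end{thebibliography}
\end{document}
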